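# Samples versus iterations in estimating a mixture of two product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that estimate a mixture of two product distributions on $n$ bits in $r$ rounds, obtaining in each round the exact counts of $\tilde O(n)$ arbitrary predicates on a fresh sample. For fixed $r$ and $n^{-O(1)}\le\epsilon\le 1/\mathrm{polylog}\,n$, we show that $\tilde\Theta(n^{1+1/r}/\epsilon^2)$ examples are necessary and sufficient to produce a polynomial list containing a model within KL-divergence $\epsilon$, when the centers are bounded away from $\pm1$. The lower bound makes no computational assumption. If all rounds share one sample, we prove a lower bound of $\tilde\Omega(n^{1+1/r}/\epsilon)$.

## 1 Introduction

Many algorithms for fitting a mixture see their data only through totals. They guess which cluster each example came from, add up the examples in each cluster, and use the sums to improve the guess. Such an algorithm spends two resources, examples and iterations. We ask at what rate one can be exchanged for the other.

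Freund and Mansour [FM99] studied one end of this exchange, for mixtures of two product distributions over $n$ bits. Their algorithm is a variant of EM designed to finish in one iteration. It splits the sample once, averages the held-out attributes, and picks the most likely model from a grid along the resulting lines. They report a sample size that behaves like $n^2/\epsilon^2$ for KL-divergence $\epsilon$. An unrestricted estimator needs only $\tilde O(n/\epsilon)$ examples [YB99], so one might hope that a better split would do much better.

We show that no split does. In each round we let the algorithm name $K$ arbitrary predicates and learn exactly how many examples satisfy each. It may compute without limit, and it need only output a list that contains a good model. An iteration of EM, with its weights rounded to logarithmic precision, is such a round with $K=\tilde O(n)$. For fixed $r$ and $n^{-O(1)}\le \epsilon\le 1/\mathrm{polylog}\,n$, we prove the following about the sample size $m$.

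1. With $K=\tilde O(n)$ and a fresh sample in each round, $m=\tilde\Omega(n^{1+1/r}/\epsilon^2)$. This is attained when the centers are bounded away from $\pm1$.
2. The algorithm of [FM99] needs $\tilde\Omega(n^2/\epsilon^2)$ examples for every polynomial setting of its parameters.
3. One round with $n\le K\le n/(\epsilon\,\mathrm{polylog}\,n)$ needs $mK=\tilde\Omega(n^3/\epsilon^2)$. This gives a precise form to the remark in [FM99] that moment methods need much data.
4. With $K=\tilde O(n)$ and one sample shared by all rounds, $m=\tilde\Omega(n^{1+1/r}/\epsilon)$. The exponent of $n$ is again optimal. We do not determine the exponent of $\epsilon$ in this model.

The difficulty is that the counts are exact. Their low-order bits can spell out entire examples, so they cannot be treated as expectations plus noise. The proof has two ingredients. First, we build each sum one example at a time and compare it with a sum of uniform examples. Second, we treat separately the few examples that are *exposed* by a partial sum, and pay for those in full.

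We mention only the closest earlier work. Efficient algorithms for more general models appear in [CGG01, FOS08, JO14], and learning from a single vector of empirical averages is studied in [GBKT21]. Round lower bounds for finding a planted rank-one matrix are known for matrix-vector queries [SER18] and for linear measurements [KW23]. We borrow their plan of showing that information grows by a bounded factor per round. Those proofs rely on linear queries and Gaussian noise, while our queries are arbitrary functions of an example.

Statistical query bounds [FGR+17, DKS17] allow arbitrary predicates but perturb the answers adversarially. Hiding a rare component is a familiar device there, and in low-degree bounds [CDMM26]. Hsieh et al. [HKK+26] prove indistinguishability for particular families of symmetric polynomial statistics. Memory bounds [DH24, PGV+26] do apply to exact counts. However, a memory restriction alone cannot give our tradeoff, since our upper bound with $r=\log n$ uses one pass, $\tilde O(n)$ memory and $\tilde O(n/\epsilon^2)$ examples. We know of no earlier lower bound for this problem that covers arbitrary exact counts and exceeds $n/\epsilon^2$.

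Section 2 sets up the model and Section 3 describes the hard mixtures. Section 4 proves the lower bound and ends with the formal results. Two proofs are deferred to the Appendix.

## 2 Model and Notation

### 2.1 Notation

Let $U$ be the uniform distribution on $\{-1,+1\}^n$. Densities, norms and inner products $\langle\cdot,\cdot\rangle$ of functions are taken with respect to $U$. The inner product of vectors is written $\theta\cdot x$. We put $\ln^+u=\max\{\ln u,0\}$.

Let $\varphi^{=h}$ be the part of Fourier degree $h$ of a function $\varphi$. The hypercontractive inequality [O'D14, Chapter 9] gives, for $p\ge2$ and $d\ge1$,
$$\|\varphi^{=h}\|_p\le p^{h/2}\|\varphi^{=h}\|_2\le (pd)^{h/2}\|\varphi\|_{1+1/d}.\tag{1}$$

We use two standard facts about the KL-divergence. The first is the *variational inequality* $E_P[g]\le KL(P\|Q)+\ln E_Q[e^g]$. The second is *superadditivity*. If $j$ independent draws from $Q$ are conditioned on a symmetric event of probability at least $e^{-B}$, then the law of each draw has divergence at most $B/j$ from $Q$.

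### 2.2 Mixtures

A product distribution is specified by its mean, or *center*. The mixture $(\mathbf q^{(1)},\mathbf q^{(2)},\gamma)$, with $\gamma\le1/2$, draws a hidden label $z\in\{1,2\}$ with $\Pr[z=1]=\gamma$. It then draws $x$ from the product distribution with center $\mathbf q^{(z)}$.

### 2.3 Counting algorithms

A *counting algorithm* has $r$ rounds, with widths $K_1,\dots,K_r$ fixed in advance. In round $i$ it uses its coins and the earlier answers to choose any map $f_i:\{-1,+1\}^n\to\{0,1\}^{K_i}$. It receives the integer vector $\sum_{x\in T_i}f_i(x)$, where the *batch* $T_i$ consists of $m_i$ independent examples from the target $Q$.

- In the **fresh model** the batches are independent, with fixed sizes $m_i\le m$.
- In the **shared model** they are one and the same sample, of size $m_i=m$.

The algorithm outputs a list of arbitrary distributions. It *succeeds* if some $P$ on the list has $KL(Q\|P)\le\epsilon$. Allowing a list makes a final likelihood comparison, as in [FM99], free of charge.

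To treat both models together we put
$$(\kappa,k_i)=(\epsilon,\ K_i)\quad\text{(fresh)},\qquad(\kappa,k_i)=(\sqrt\epsilon,\ K_1+\dots+K_i)\quad\text{(shared)}.$$
Thus $k_i$ is the number of predicates asked about $T_i$ by the end of round $i$. For $\epsilon,\delta\in(0,1/2]$ we also put
$$\Lambda=1000\ln\frac{nm}{\epsilon\delta},\qquad g_i=1+\frac{\kappa^2m_ik_i}{n^2}.$$

## 3 The Construction

### 3.1 Overview

The target $Q_\theta$ depends on a uniformly random $\theta\in\{-1,+1\}^n$, and a successful algorithm must learn $\Omega(n)$ bits about $\theta$. We measure its knowledge by the log-likelihood ratio of its answers under $Q_\theta$ and under $U$.

Suppose this quantity is at most $t$ before round $i$. We show that a block of about $n^2/(\kappa^2k_i)$ examples then contributes only $O(t)$. The batch consists of about $g_i$ such blocks, so the round multiplies $t$ by about $g_i$. Hence the product of the $g_i$ must reach about $n$.

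### 3.2 Description of the targets

Set
$$(\gamma,D)=(20\epsilon,\ 32\ln(1/\epsilon))\quad\text{(fresh)},\qquad(\gamma,D)=(1/2,\ 40\sqrt\epsilon)\quad\text{(shared)}.$$
Let $\rho=\sqrt{D/n}$, $\rho'=\gamma\rho/(1-\gamma)$ and $\lambda=\gamma D$. The target $Q_\theta$ is the mixture $(\rho\theta,-\rho'\theta,\gamma)$, which has mean zero. Its components $P^1_\theta,P^2_\theta$ have densities
$$L^1_\theta(x)=\prod_j(1+\rho\theta_jx_j),\qquad L^2_\theta(x)=\prod_j(1-\rho'\theta_jx_j),$$
and $Q_\theta$ has density $L_\theta=\gamma L^1_\theta+(1-\gamma)L^2_\theta$.

We use these targets only when $\kappa\le\Lambda^{-10}$ and $n>\Lambda^{20}$. Then $D\le\Lambda$, $\lambda\le\kappa\Lambda$, $\rho'\le\rho\le1/2$ and $\|L_\theta\|_2^2\le(1+\rho^2)^n\le e^D$. Also $D\ge1$ in the fresh model and $D\le 1$ in the shared model.

One hypothesis fits very few targets. (The proof is in the Appendix.)

**Lemma 3.1** *For every distribution $P$, the fraction of $\theta$ with $KL(Q_\theta\|P)\le\epsilon$ is at most $2e^{-n/32}$.*

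The *charge* of a labeled example is $c(x,z)=\ln^+L^z_\theta(x)$ in the fresh model, and $c(x,z)=\ln^+L_\theta(x)$ in the shared model. In both cases
$$\gamma L^1_\theta(x)e^{-c(x,1)}+(1-\gamma)L^2_\theta(x)e^{-c(x,2)}\le1.\tag{2}$$
Call $x$ *typical* if $|\theta\cdot x|\le\rho n+\sqrt{2n\Lambda}$.

**Lemma 3.2** *An example is typical with probability at least $1-2e^{-\Lambda}$. A typical example has $L_\theta(x)\le e^{3\Lambda}$ and charge at most $3\Lambda$. Its charge is at most $9\lambda\Lambda$, unless the model is fresh and $z=1$.*

**Proof:** The first claim is Hoeffding's inequality. A typical $x$ has $\rho|\theta\cdot x|\le3\sqrt{D\Lambda}$. Since $1+u\le e^u$, both $\ln L^1_\theta(x)$ and $\ln L^2_\theta(x)$ are at most $3\Lambda$. In the fresh model $\ln L^2_\theta(x)\le6\gamma\sqrt{D\Lambda}\le6\lambda\Lambda$. In the shared model $L_\theta(x)\le\cosh(\rho\,\theta\cdot x)\le e^{9D\Lambda/2}=e^{9\lambda\Lambda}$. $\square$

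## 4 Proof of the lower bound

Until Section 4.6 we assume that
$$n\le k_i\le\frac n{\kappa\Lambda^{10}}\ \text{ for all }i,\qquad\qquad\prod_{i=1}^r\left(\Lambda^{20}g_i\right)<n.\tag{3}$$
These imply the two conditions required in Section 3.2. Since $\theta$ is random, we may fix the algorithm's coins.

### 4.1 Setting the parameters

Let $t_0=\Lambda^2$ and $t_i=\Lambda^9g_it_{i-1}$. By (3), $r+1\le\Lambda$ and $t_r\le n/\Lambda^9$. Fix a round $i$, write $k=k_i$, and set
$$t=\Lambda t_{i-1},\qquad p=5t,\qquad B=k\Lambda,\qquad\ell=\Big\lceil\frac n{\Lambda^2t}\Big\rceil,\qquad\eta_j=\frac{600\lambda p}n\Big(\sqrt{B/j}+B/j\Big).$$
From $\Lambda^3\le t\le n/\Lambda^9$ and $\rho^2\le\Lambda/n$ we get
$$\ell\ge\Lambda^7,\qquad16\rho^2p\ell\le1,\qquad\rho^2p\Lambda\le10^{-3}.\tag{4}$$

An *interval* is a set of consecutive examples of one batch. A *block* is a nonempty interval of $T_i$ of length at most $n^2/(\kappa^2k\Lambda^7)$, a bound which exceeds 1 by (3). If $s$ is the length of a block, then $\sum_{j\le s}1/j\le\Lambda$, and so
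$$\sum_{j\le s}\eta_j\le3000\,t\,\frac{\kappa\Lambda}n\left(2\sqrt{k\Lambda s}+k\Lambda^2\right)\le3000\,t\left(2\Lambda^{-2}+\Lambda^{-7}\right)\le t.\tag{5}$$

### 4.2 Two smoothing lemmas

We first show that a density of small relative entropy, once its tallest peaks are removed, barely correlates with most targets.

**Lemma 4.1** *Let $\psi$ be a density with $E_U[\psi\ln\psi]\le b$. For all but an $e^{-p}$ fraction of $\theta$,*
$$\big\langle\psi\mathbf 1[\psi\le e^\ell],\,L_\theta-1\big\rangle\le\frac{600\lambda p}n(\sqrt b+b).$$

**Proof:** For any function $\varphi$,
$$\langle\varphi,L_\theta-1\rangle=\sum_{h\ge1}\big(\gamma\rho^h+(1-\gamma)(-\rho')^h\big)\varphi^{=h}(\theta).$$
The coefficient vanishes for $h=1$, and is always at most $2\gamma\rho^h$ in absolute value. If $\rho^2pd\le1/4$, then (1) bounds the norm over $\theta$:
$$\|\langle\varphi,L_\theta-1\rangle\|_p\le\frac{4\lambda pd}n\|\varphi\|_{1+1/d}.\tag{6}$$

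Write $\psi\mathbf 1[\psi\le e^\ell]=1+\varphi_0+\sum_{a=3}^\ell\varphi_a$, where
$$\varphi_0=\psi\mathbf 1[\psi\le e^2]-1,\qquad\varphi_a=\psi\mathbf 1[e^{a-1}<\psi\le e^a].$$
Let $\mu_a=E_U\varphi_a$. The function $G(u)=u\ln u-u+1$ is nonnegative, and $E_UG(\psi)\le b$. On $[0,e^2]$ we have $G(u)\ge(u-1)^2/(2e^2)$. On $(e^{a-1},e^a]$ with $a\ge 3$ we have $G(u)\ge au/3$. Therefore $\|\varphi_0\|_2^2\le2e^2b$ and $\sum_aa\mu_a\le3b$.

For $\varphi_a$ take $d=4a-1$, which (4) permits. Then
$$\|\varphi_a\|_{1+1/d}\le e^{1/4}\mu_a^{1-1/(4a)}\le4\big(\mu_a+e^{-a}\sqrt b\big).$$
For the last step, either $\mu_a\ge e^{-4a}$, or else $\mu_a^{3/4}\le e^{-a}\sqrt{\mu_a}\le e^{-a}\sqrt b$.

Apply (6) to each $\varphi_a$, and to $\varphi_0$ with $d=1$. The constant 1 contributes nothing, so the total norm is at most $200(\lambda p/n)(\sqrt b+b)$. Markov's inequality for the $p$th power finishes the proof. $\square$

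Next, a fixed set rarely favors the first component.

**Lemma 4.2** *Let $W\subseteq\{-1,+1\}^n$. For all but a $2e^{-p}$ fraction of $\theta$, $P^1_\theta(W)\le3Q_\theta(W)+2e^{-\Lambda}$.*

**Proof:** Let $\mu=U(W)$ and $\bar\mu=\mu+e^{-\Lambda}$. Then $\|\mathbf 1_W\|_{1+1/\Lambda}=\mu^{\Lambda/(\Lambda+1)}\le e\bar\mu$. By (1) and (4), for $z=1,2$,
$$\|P^z_\theta(W)-\mu\|_p\le e\bar\mu\sum_{h\ge1}(\rho^2p\Lambda)^{h/2}\le\frac{\bar\mu}{2e}.$$
Outside a $2e^{-p}$ fraction of $\theta$, both probabilities are therefore within $\bar\mu/2$ of $\mu$. Then $P^1_\theta(W)\le(3\mu+e^{-\Lambda})/2$ and $Q_\theta(W)\ge(\mu-e^{-\Lambda})/2$. $\square$

### 4.3 Adding one example at a time

In this subsection and the next, $f:\{-1,+1\}^n\to\{0,1\}^k$ is a fixed map and $s$ is the length of a block. The symbols $\Pr_\theta$ and $E_\theta$ refer to independent labeled examples $x_1,\dots,x_s$ from $Q_\theta$, with $\theta$ fixed.

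Let $Y_j=f(x_1)+\dots+f(x_j)$. Denote its law by $Q_{\theta,j}$, and its law for uniform examples by $U_j$. The two laws have the same support. For $y$ in that support,
$$\psi_{j,y}(x)=\frac{U_{j-1}(y-f(x))}{U_j(y)}$$
is the density of one of $j$ uniform examples, given that their sum is $y$.

Example $x_j$ is *exposed* if $\psi_{j,Y_j}(x_j)>e^\ell$. Equivalently, $x_j\in W_{j-1,Y_{j-1}}$, where
$$W_{j,y}=\{x:\ U_j(y)>e^\ell\,U_{j+1}(y+f(x))\}.$$
Let $Z_j$ be the total charge of the exposed examples among $x_1,\dots,x_j$.

A value $y$ is *$j$-good* for $\theta$ if

- (a) $j=0$, or $\langle\psi_{j,y}\mathbf 1[\psi_{j,y}\le e^\ell],L_\theta-1\rangle\le\eta_j$; and
- (b) $P^1_\theta(W_{j,y})\le3Q_\theta(W_{j,y})+2e^{-\Lambda}$.

Lemmas 4.1 and 4.2, with $b=B/j$ from superadditivity, give the following.

**Corollary 4.3** *If $U_j(y)\ge e^{-B}$, then $y$ is $j$-good for all but a $3e^{-p}$ fraction of $\theta$.*

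Let $\sigma$ be the first $j\in\{0,\dots,s\}$ for which $Y_j$ is not $j$-good, and $\sigma=\infty$ if there is none. The next lemma is the central step. Its reweighting resembles Jarzynski's identity [Jar97], and stopping at the first bad state follows [Raz17].

**Lemma 4.4** *For all $\theta$, $y$ and $0\le j\le s$,*
$$\Pr_\theta[\sigma>j,\ Z_j\le t,\ Y_j=y]\le e^{2t}U_j(y).$$

**Proof:** By (5) it suffices to show that
$$M_j(y):=E_\theta\big[e^{-Z_j}\mathbf 1[\sigma>j,\ Y_j=y]\big]\le e^{\eta_1+\dots+\eta_j}U_j(y).$$
We use induction on $j$. The case $j=0$ is clear, and $M_j(y)=0$ unless $y$ is $j$-good. Suppose it is, and write $\psi=\psi_{j,y}$.

Condition on the last example $x$. If $\psi(x)\le e^\ell$, it enters with density $L_\theta(x)$. Otherwise it is exposed, and by (2) its discounted density is at most 1. Hence
$$\begin{aligned}M_j(y)&\le E_{x\sim U}\Big[M_{j-1}(y-f(x))\big(1+\mathbf 1[\psi(x)\le e^\ell](L_\theta(x)-1)\big)\Big]\\&\le e^{\eta_1+\dots+\eta_{j-1}}\,U_j(y)\,\big(1+\langle\psi\mathbf 1[\psi\le e^\ell],L_\theta-1\rangle\big).\end{aligned}$$
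By (a), the last factor is at most $e^{\eta_j}$. $\square$

### 4.4 Counting the exposed examples

Let $R$ be the number of exposed examples. Let $R'$ count only those exposed $x_j$ with $Q_{\theta,j}(Y_j)\ge e^{-B}$. Put $R_0=28B\Lambda/\ell+\Lambda$.

**Lemma 4.5** *For all $\theta$ and all possible $y$, $\Pr_\theta[R'>R_0\mid Y_s=y]\le e^{-\Lambda}$.*

**Proof:** Reveal the examples backwards. The variables $Y_j,x_{j+1},\dots,x_s$ determine $Y_s$ and the contributions to $R'$ of all steps after $j$. Condition on them, and suppose that $Q_{\theta,j}(Y_j)\ge e^{-B}$. By superadditivity, the conditional law $\nu$ of $x_j$ has $KL(\nu\|Q_\theta)\le B/j$.

The set $A=\{x:\psi_{j,Y_j}(x)>e^\ell\}$ has $U(A)\le e^{-\ell}$. By Cauchy–Schwarz, $Q_\theta(A)\le e^{(D-\ell)/2}\le e^{-\ell/4}$. The variational inequality for $(\ell/8)\mathbf 1_A$ gives
$$(\ell/8)\,\nu(A)\le B/j+e^{-\ell/8}\le2B/j.$$
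So step $j$ contributes with conditional probability at most $16B/(j\ell)$. It follows that $E_\theta[e^{R'}\mid Y_s]\le e^{28B\Lambda/\ell}$, and Markov's inequality applies. $\square$

In the fresh model an example from the first component can carry a large charge. We show that few exposed examples are of this kind. Let $N$ be the number of exposed $x_j$ with label 1 and $j\le\min\{\sigma,s\}$.

**Lemma 4.6** *For the targets of the fresh model, $\Pr_\theta[N>12\gamma R+\Lambda]\le2e^{-\Lambda}$.*

**Proof:** Now reveal the examples forwards. Consider a step $j\le\min\{\sigma,s\}$, so that $W=W_{j-1,Y_{j-1}}$ satisfies (b). Let $\Delta R$ indicate that $x_j\in W$, and let $\Delta N$ indicate that in addition its label is 1. Given the past,
$$E_\theta\big[e^{\Delta N-12\gamma\Delta R}\big]\le1+2\gamma P^1_\theta(W)-6\gamma Q_\theta(W)\le1+2e^{-\Lambda}.$$
Thus $E_\theta[e^{N-12\gamma R}]\le(1+2e^{-\Lambda})^m\le2$, and Markov's inequality applies. $\square$

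### 4.5 The progress in one round

We return to the algorithm, whose maps depend on the data. For an interval $I$, let $f$ be the concatenation of all maps applied to its batch in rounds $1,\dots,i$, and let $Y_I=\sum_{x\in I}f(x)$. The *ratio of $I$ after round $i$* is $Q_{\theta,|I|}(Y_I)/U_{|I|}(Y_I)$, where the two laws are computed as though $f$ were fixed. It equals 1 if no map has been applied.

Let $\mathcal G_i$ be the event that every interval has ratio at most $e^{t_i}$ after round $i$. The event $\mathcal G_0$ always holds. Let $\mathcal T$ be the event that all examples are typical.

**Lemma 4.7** $\Pr[\mathcal T\wedge\mathcal G_{i-1}\wedge\neg\mathcal G_i]\le7m^3e^{-\Lambda}$.

**Proof:** We first reduce to fixed maps, using the rectangle property familiar from communication complexity. We then handle blocks, and finally long intervals.

*Fixing the maps.* Let $I$ be an interval of $T_i$, possibly empty. A value $\pi$ of the first $i-1$ answers fixes $f_1,\dots,f_i$, and hence $f$. The answers equal $\pi$ exactly when the fixed maps $f_1,\dots,f_{i-1}$ have the sums listed in $\pi$. This is a condition on $Y_I$ and the examples outside $I$.

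Let $w_\theta(\pi,y)$ be the probability that the outside examples meet the condition when $Y_I=y$. Let $w_0(\pi,y)$ be the same probability for uniform examples. For any event $A$ determined by $\theta$, $\pi$ and the labeled examples in $I$,
$$\Pr[A]=\mathop{E}_{\theta\sim U}\sum_{\pi,y}\Pr_\theta[A,\ Y_I=y]\;w_\theta(\pi,y).\tag{7}$$
Each term uses the fixed map given by its $\pi$. In particular,
$$\sum_{\pi,y} Q_{\theta,|I|}(y)\,w_\theta(\pi,y)=\sum_{\pi,y} U_{|I|}(y)\,w_0(\pi,y)=1.$$
We need two further facts.

(F1) *To bound $\Pr[A\wedge\mathcal G_{i-1}]$ from above, we may replace $w_\theta$ in (7) by $e^tw_0$.* The outside examples form at most $r+1\le\Lambda$ intervals, and the condition depends only on their sums. On $\mathcal G_{i-1}$ each of these sums is at most $e^{t_{i-1}}$ times as likely under $Q_\theta$ as under $U$.

(F2) *The pairs $(\pi,y)$ with $Q_{\theta,|I|}(y)<e^{-B}$ contribute at most $e^{-n}$ to the first sum above. The pairs with $U_{|I|}(y)<e^{-B}$ contribute at most $e^{-n}$ to the second.* Indeed, $y$ and the outside examples determine the answers one round after another. So for each $y$ the weights sum to at most 1 over $\pi$. There are at most $(m+1)^k\le e^{B-n}$ values of $y$.

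*The charge of a block.* Fix a block of length $s$. By (F2), applied to its prefixes, $R=R'$ except with probability $me^{-\Lambda}$. Lemma 4.5 holds for each value of $Y_s$, so (7) gives $R'\le R_0$ except with probability $e^{-\Lambda}$. In the fresh model the block is independent of $\pi$ given $\theta$, so Lemma 4.6 applies as well.

On $\mathcal T$, outside these exceptions, Lemma 3.2 gives
$$Z_{\min\{\sigma,s\}}\le45\lambda\Lambda R_0+3\Lambda^2\le45\kappa\Lambda^2\Big(\frac{28k\Lambda^4t}n+\Lambda\Big)+3\Lambda^2\le t.$$
For the first inequality, the shared model has charge at most $9\lambda\Lambda R_0$. The fresh model adds at most $3\Lambda(12\gamma R_0+\Lambda)$, and there $\gamma\le\lambda$. The last inequality uses $\kappa\le\kappa k/n\le\Lambda^{-10}$ and $t\ge\Lambda^3$.

*The first bad sum.* For $j\ge1$, let $A_j$ be the event that $\sigma=j$, $Z_{j-1}\le t$ and $x_j$ is typical. Let $A_0$ be the event $\sigma=0$. Apply Lemma 4.4 at step $j-1$, and use $L_\theta(x_j)\le e^t$ for the last step. This gives
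$$\Pr_\theta[A_j,\ Y_j=y]\le e^{3t}\,U_j(y)\,\mathbf 1[y\text{ is not }j\text{-good for }\theta],$$
which also holds trivially for $j=0$. Now use (7) and (F1), with $I$ the first $j$ examples of the block. By Corollary 4.3 and (F2),
$$\begin{aligned}\Pr[A_j\wedge\mathcal G_{i-1}]&\le e^{4t}\sum_{\pi,y}U_j(y)\,w_0(\pi,y)\Pr_{\theta\sim U}[y\text{ is not }j\text{-good}]\\&\le e^{4t}(3e^{-p}+e^{-n})\le e^{-\Lambda}.\end{aligned}$$

Call the block *regular* if $\sigma=\infty$ and $Z_s\le t$. We have shown that the probability that $\mathcal T\wedge\mathcal G_{i-1}$ holds and the block is irregular is at most $(2m+4)e^{-\Lambda}\le6me^{-\Lambda}$. There are at most $m^2$ blocks.

*Long intervals.* Cut an interval $I$ of $T_i$ into at most $J=2\Lambda^7g_i$ blocks. For a fixed map, Lemma 4.4 and convolution give
$$\Pr_\theta[\text{these blocks are regular},\ Y_I=y]\le e^{2tJ}U_{|I|}(y).$$
If the ratio at $y$ exceeds $e^{t_i}$, the right side is at most $e^{2tJ-t_i}Q_{\theta,|I|}(y)\le e^{-\Lambda}Q_{\theta,|I|}(y)$. By (7), the probability that these blocks are regular while the ratio of $I$ exceeds $e^{t_i}$ is at most $e^{-\Lambda}$.

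There are at most $m^2$ nonempty intervals in $T_i$, and ratios in other batches do not change in round $i$. Adding the bounds proves the lemma. $\square$

### 4.6 Putting the rounds together

**Theorem 4.8** *In either model, let $\kappa,k_i,\Lambda$ be as in Section 2.3, and assume that $n\le k_i\le n/(\kappa\Lambda^{10})$ for all $i$. Suppose a counting algorithm outputs at most $e^{n/100}$ distributions, and succeeds with probability at least $\delta$ on every mixture of two product distributions with centers in $[-1/2,1/2]^n$. Then*
$$\prod_{i=1}^r\left[\Lambda^{20}\Big(1+\frac{\kappa^2m_ik_i}{n^2}\Big)\right]\ \ge\ n.$$
*In particular, if all $k_i\le k$, then*
$$m\ \ge\ \frac{n^2}{\kappa^2k}\Big(\frac{n^{1/r}}{\Lambda^{20}}-1\Big).$$

**Proof:** Otherwise (3) holds. By Lemmas 3.2 and 4.7, $\mathcal G_r$ fails with probability at most $9rm^3e^{-\Lambda}\le\delta/2$.

The probability of a complete sequence of answers is a product with one factor for each batch. On $\mathcal G_r$ it is therefore at most $e^{rt_r}$ times the probability of that sequence for uniform examples. For uniform examples the list is independent of $\theta$. By Lemma 3.1 the success probability is at most
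$$\delta/2+e^{rt_r}\cdot e^{n/100}\cdot2e^{-n/32}.$$
This is less than $\delta$, because $rt_r\le n/\Lambda^8$, $n>\Lambda^{20}$ and $\delta\ge e^{-\Lambda}$. $\square$

Narrow rounds can be padded to width $n$, so the theorem gives the lower bounds in items 1, 3 and 4 of the Introduction. As another example, all empirical moments of order at most two fit in one round of width $n^2$. For $n^{-O(1)}\le\epsilon\le1/(n\,\mathrm{polylog}\,n)$, any estimator that sees only these moments needs $\tilde\Omega(n/\epsilon^2)$ examples.

**Corollary 4.9** *Let $n^{-O(1)}\le\epsilon\le(\ln n)^{-11}$. Run the algorithm of [FM99] with its repetition counts and inverse grid spacings bounded by a polynomial in $n$. If it reaches divergence $\epsilon$ with probability at least $1/2$ on all mixtures with centers in $[-1/2,1/2]^n$, then it uses $\tilde\Omega(n^2/\epsilon^2)$ examples.*

**Proof:** We may assume $m\le n^2/\epsilon^2$. Apart from the product of the empirical marginals, every model that the algorithm can output comes from two splits, one for each half of the attributes. A split compares the inner product with a pivot example against a threshold. Only the integer part of the threshold matters, and it lies in $[-n,n]$.

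Guess at random the repetitions that supply the output, and the two integer thresholds. Read two examples, which supply the pivots, in two rounds with $m_1=m_2=1$ and width $n$. A third round of width $2n+2$ on the remaining examples gives all the required averages. List every model that the algorithm could form from them. The grids have polynomial size, since a nonzero difference of two averages is at least $m^{-2}$ in absolute value.

This is an algorithm in the fresh model with success probability $\delta=n^{-O(1)}$. Thus $\Lambda=O(\log n)$, and Theorem 4.8 gives $4\Lambda^{60}\big(1+\epsilon^2m(2n+2)/n^2\big)\ge n$. $\square$

The lower bound is matched by combining the held-out attributes of [FM99] with the standard power method. (The proof is in the Appendix.)

**Theorem 4.10** *Fix $\alpha>0$. For every $r\ge1$ there is an $r$-round algorithm in the fresh model, with width $O(n\log(n/\epsilon))$ and $m=O(r\,n^{1+1/r}/\epsilon^2)$, that succeeds with probability at least $2/3$ whenever both centers lie in $[-1+\alpha,1-\alpha]^n$. It runs in polynomial time and lists $O(n^2/\epsilon^3)$ mixtures.*

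Apart from the running time, this bound carries over to the shared model for fixed $r$ and $\epsilon\ge n^{-O(1)}$. Color the cube at random with $r$ colors, and in round $i$ count only the examples of color $i$. With high probability $2rm$ examples are all distinct, so the color classes simulate independent batches of size at least $m$. The exponent $1+1/r$ is therefore exact in both models.

Our proof uses freshness only to apply Lemma 4.6. Whether the factor $1/\epsilon^2$ is also necessary with a shared sample remains open.

## A Proofs

**Proof of Lemma 3.1:** The Hellinger distance, given by $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, is a metric with $H^2\le KL$. If $P$ fits both $\theta$ and $\theta'$, then $H:=H(Q_\theta,Q_{\theta'})\le2\sqrt\epsilon$. We show that this forces $|\theta\cdot\theta'|>n/4$. For fixed $\theta$, Hoeffding's inequality bounds the fraction of such $\theta'$ by $2e^{-n/32}$. So suppose that $|\theta\cdot\theta'|\le n/4$.

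In the fresh model let $A=\{x:\theta\cdot x\ge\rho n/2\}$. Hoeffding's inequality gives $Q_\theta(A)\ge\gamma(1-e^{-D/8})\ge10\epsilon$ and $Q_{\theta'}(A)\le e^{-D/32}=\epsilon$. Hence $H\ge(\sqrt{10}-1)\sqrt\epsilon>2\sqrt\epsilon$.

In the shared model let $V=(\theta\cdot x)^2/n$. Its mean is $1-\rho^2+D$ under $Q_\theta$, and at most $1-\rho^2+D/16$ under $Q_{\theta'}$. In each component, $\theta\cdot x$ has mean at most $\sqrt n$ in absolute value and fourth central moment at most $7n^2$. So $E[V^2]\le81$ under both targets. By Cauchy–Schwarz the two means of $V$ differ by at most $18H$. Hence $H>D/20=2\sqrt\epsilon$. $\square$

**Proof of Theorem 4.10:** Let $\epsilon_0$ be a small constant times $\alpha\epsilon$. Let $J=2n^{1/r}$ and $m\ge Crn^{1+1/r}/\epsilon_0^2$, where $C$ is a large constant. Let $\mu$ be the mean of $Q$, and let $v=\sqrt{\gamma(1-\gamma)}(\mathbf q^{(1)}-\mathbf q^{(2)})$.

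The empirical mean $\hat\mu$ of a batch has $\|\hat\mu-\mu\|^2\le\epsilon_0$ with probability $1-O(1/C)$. We clip all listed centers to $[-1+\alpha,1-\alpha]^n$. For two product distributions with centers in this box, the divergence is at most $1/\alpha$ times the squared distance between the centers.

*Close centers.* Suppose that $\|v\|^2-\max_jv_j^2\le4\epsilon_0$. Order the attributes with the largest $v_j^2$ first. The divergence of $Q$ from the product of its marginals is
$$\sum_{j>1}I(x_j;x_{<j})\le\sum_{j>1}I(x_j;z)\le\sum_{j>1}v_j^2/\alpha.$$
So the product distribution with center $\hat\mu$, which we always list, has divergence at most $5\epsilon_0/\alpha$.

*Starting the iteration.* Otherwise choose a random set $S$ of attributes. Lemma 4.1 of [FM99] concerns nonnegative numbers with sum $L$ and maximum $a_{\max}$. It states that with probability at least $1/2$, a random split leaves at least $(L-a_{\max})/4$ on each side. With that probability, then, $\|v_S\|^2,\|v_{\bar S}\|^2\ge\epsilon_0$.

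We maintain unit vectors $u_S$ and $u_{\bar S}$ on the two halves, and track
$$h=\epsilon_0/\min\{(u_S\cdot v_S)^2,\ (u_{\bar S}\cdot v_{\bar S})^2\}.$$
Start from normalized random sign vectors. By the Paley–Zygmund inequality, $h\le4n$ with probability at least $(3/16)^2$. We run a large constant number of copies in parallel, so that with probability $0.9$ one of them has both a good split and a good start. We analyze the first such copy.

*One round.* Replace $u_S$ by the normalized unbiased sample covariance of $x_S$ with $u_{\bar S}\cdot x_{\bar S}$. Update $u_{\bar S}$ symmetrically in the same round.

Before it is used, each direction is rounded to that of an integer vector with $O(\log(n/\epsilon))$ bits per entry. As long as $h\le8n$, this precision suffices to lose at most a factor 2 in $h$. The required sums are then obtained by counting binary digits, with $O(n\log(n/\epsilon))$ predicates.

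Write $x=\mu+\zeta v+\xi$, where $\zeta$ is a function of the label with $E\zeta=0$, $E\zeta^2=1$ and $\zeta^2\|v\|^2\le4n$. Given the label, the coordinates of $\xi$ are independent and centered, with variance at most 1. Let $a=\|v_S\|^2$, and let $c=u_{\bar S}\cdot v_{\bar S}$ after rounding, so that $c^2\ge\epsilon_0/(2h)$. The sample covariance equals $c\,v_S+\mathbf e$, where $\mathbf e$ has mean zero.

The sample covariance of centered variables $X,Y$ has variance at most $4(E[X^2Y^2]+E[X^2]E[Y^2])/m$. The two halves are independent given the label. So for every unit vector $g$ on $S$,
$$E(g\cdot\mathbf e)^2\le\frac8m\,E\big[(\zeta^2(g\cdot v_S)^2+1)(\zeta^2c^2+1)\big].$$
For the parts of $\mathbf e$ orthogonal and parallel to $v_S$, this gives
$$E\|\mathbf e_\perp\|^2\le\frac{8n(1+c^2)}m,\qquad\frac{E\|\mathbf e_\parallel\|^2}{ac^2}\le\frac{8(5nc^2+a+1)}{mac^2}=O\Big(\frac n{\epsilon_0^2m}\Big).$$
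With probability $1-O(1/(Cr))$ we therefore have $\|\mathbf e_\parallel\|^2\le ac^2/4$ and $\|\mathbf e_\perp\|^2\le\epsilon_0^2(1+c^2)/(8J)$. The angle $\omega$ between the new $u_S$ and $v_S$ then satisfies
$$a\tan^2\omega\le4\|\mathbf e_\perp\|^2/c^2\le\epsilon_0(1+h)/J.\tag{8}$$
The same holds on $\bar S$. The new value of $h$ is thus at most $1+(1+h)/J\le2+h/J$. By induction, after $i$ rounds $h\le4+4n/J^i\le8n$.

In the last round (8) gives $a\tan^2\omega\le5\epsilon_0$. So the projection $\hat v$ of $v$ onto the span of $u_S$ and $u_{\bar S}$ has $\|v-\hat v\|^2\le10\epsilon_0$.

*The list.* We list all mixtures whose centers are clipped points $\hat\mu+\beta_1u_S+\beta_2u_{\bar S}$. The coefficients range over a grid of spacing $\sqrt{\epsilon_0}$ in $[-2\sqrt n,2\sqrt n]$, and the mixture weight over a grid of spacing $\epsilon_0$. There are $O(n^2/\epsilon_0^3)$ such mixtures.

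For each label take the grid point nearest to $\hat\mu+\zeta\hat v$, and take a weight in $[\gamma,\gamma+\epsilon_0]$. Since $E\zeta^2=1$, the squared error of the centers, averaged over the label, is $O(\epsilon_0)$. The two laws of the label have divergence $O(\epsilon_0)$. By the chain rule this mixture has divergence $O(\epsilon_0/\alpha)\le\epsilon$. The total failure probability is at most $0.1+O(1/C)\le1/3$. $\square$
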